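# A short convergence proof for two higher order interior-point methods for $P_*(\kappa)$-LCP in a wide neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam and Chitsaz analyzed a high order large update method and a high order corrector–predictor method for $P_*(\kappa)$-linear complementarity problems. Started in the Ai–Zhang neighborhood $\mathcal N_{2,\tau}^-(\alpha)$, with $0<\alpha<1$ and $0<\tau\le 1/4$, both need $O((1+\kappa)\sqrt nL)$ iterations without knowing $\kappa$. With a predictor of order $m_p$, the complementarity gap of the second method converges with Q-order at least $(m_p+1)/2$. The order is at least $m_p+1$ for the variant designed for problems with a strictly complementary solution. We give a short, self-contained proof of these results, for the same algorithms and with slightly better constants. The complexity bounds follow from one concave function and one remainder estimate. The Q-order follows from Leibniz's rule, without the analyticity theory of the central path at its limit point.

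**Keywords** Linear complementarity problem · Interior-point methods · Corrector–predictor methods · Wide neighborhood · Polynomial complexity · Superlinear convergence

## 1 Introduction

Kojima et al. [4] introduced the $P_*(\kappa)$-matrices and obtained the iteration bound $O((1+\kappa)\sqrt nL)$ for the corresponding linear complementarity problem (LCP). The dependence on $\kappa$ has only recently been improved, at the price of a higher power of $n$, by Ma et al. [6]. Since $\kappa$ is rarely known, one prefers methods that do not use it. One also wants them to work in a wide neighborhood of the central path and to converge superlinearly.

For problems without a strictly complementary solution, high order convergence rests on work of Stoer and Wechs [10]. They proved that the weighted central paths are analytic in the square root of the path parameter, even at the limit point. Algorithms exploiting this were studied by Stoer et al. [11] and by Zhao and Sun [12]. For semidefinite optimization, an analogous rate was recently obtained under a uniform regularity assumption on the paths [7].

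Potra [8] and Liu and Potra [5] developed high order corrector–predictor methods in a wide neighborhood. Ai and Zhang [1] introduced the neighborhood $\mathcal N_{2,\tau}^-(\alpha)$ for monotone problems, and Potra [9] carried it over to sufficient problems, with methods of order one and two. Kheirfam and Chitsaz [3] then treated arbitrary orders in this neighborhood. Their main results are two complexity theorems and a theorem on the Q-order [3, Theorems 3.8, 4.5 and 4.8].

The proof in [3] bounds each search direction by means of Catalan numbers, separately for the corrector and the predictor, and then derives a series of step size thresholds. The decisive estimate for the Q-order is quoted from [5] and goes back to the theory of [10,11]. We prove all three theorems without quoting any result on LCPs or interior-point methods. There are three simplifications.

1. The neighborhood is described by a concave homogeneous function. The corrector is then analyzed by one convex combination, and the predictor by one rescaling.
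2. The norms of the directions are summed before they are estimated. The inequality $B_k\le\frac12+\frac12B_{k-1}^2$ replaces both Catalan computations.
3. The derivatives of the path are bounded at the current iterate, by differentiating two identities. No limit of the path, limiting Jacobian or analytic extension is needed.

Several ingredients are known, and we prove them for completeness. Lemma 3.1 is a standard estimate; see [4] and [9, Lemma 3.4]. The quadratic recursion in Lemma 3.2 occurs in [3,5,8], and summing it is a form of Cauchy's method of majorants. The subadditivity of $\|y^+\|$ is used in [1,3,9]. The orders of magnitude in Lemma 4.3 are classical [2,10]. The idea behind Lemma 4.4, to rescale by powers of the path parameter and triangularize the linear constraints, comes from the analyticity theory of [10], whose conclusion is stronger than we need.

Section 2 describes the problem and the neighborhood. Section 3 treats the large update method, and Section 4 the corrector–predictor method. Section 5 concludes.

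## 2 The $P_*(\kappa)$-LCP and wide neighborhood

Products, quotients and square roots of vectors are taken componentwise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $y^+=\max\{y,0\}$, $y^-=\min\{y,0\}$ and $\langle y\rangle=e^Ty/n$.

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put
$$\mathcal F=\{z=(x,s)\ge0: s=Mx+q\},\qquad \mu(z)=\langle xs\rangle .$$
The LCP asks for a point of $\mathcal F^*=\{z\in\mathcal F:\mu(z)=0\}$. It is *nondegenerate* if some solution has $x+s>0$. We assume throughout that $M$ is a $P_*(\kappa)$-matrix, $\kappa\ge0$. This means that every $(u,v)$ in the subspace $V=\{(u,Mu):u\in\mathbb R^n\}$ satisfies
$$u^Tv\ge-4\kappa\, e^T(uv)^+. \tag{2.1}$$

Fix $0<\alpha<1$ and $0<\tau\le\frac14$, and abbreviate
$$K=1+2\kappa,\qquad \gamma=(1-\alpha)\tau,\qquad \beta=\sqrt{\gamma+\alpha^2\tau^2}.$$
The neighborhood of Ai and Zhang is
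$$\mathcal N=\mathcal N^-_{2,\tau}(\alpha)=\{z\in\mathcal F: z>0,\ \delta(z)\le\alpha\},\qquad \delta(z)=\Big\|\Big(e-\frac{xs}{\tau\mu(z)}\Big)^+\Big\|.$$
We study it through the function
$$g(y)=\alpha\tau\langle y\rangle-\|(\tau\langle y\rangle e-y)^+\|,\qquad y\in\mathbb R^n .$$
For $z>0$ we have
$$g(xs)=(\alpha-\delta(z))\,\tau\mu(z). \tag{2.2}$$
If $g(y)\ge0$, then $y\ge\gamma\langle y\rangle e\ge0$, and if $g(y)>0$, then $y>0$. In particular,
$$xs\ge\gamma\mu(z)e\qquad(z\in\mathcal N), \tag{2.3}$$
and the set $\mathcal N\cup\mathcal F^*=\{z\in\mathcal F:g(xs)\ge0\}$ is closed.

**Lemma 2.1**

(i) *The function $g$ is concave and positively homogeneous.*

(ii) *For all $y,h\in\mathbb R^n$ we have $g(y+h)\ge g(y)-\|h\|_1$.*

(iii) *Let $z(\theta)$ be a continuous curve in $z(0)+V$ with $z(0)\in\mathcal N$. If $g(x(\theta)s(\theta))>0$ for all $\theta\in(0,\theta']$, then $z(\theta)\in\mathcal N$ for these $\theta$.*

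*Proof* (i) The number $\|y^+\|$ is the distance from $y$ to the nonpositive orthant, so it is convex and positively homogeneous in $y$.

(ii) For a coordinate vector $e_j$,
$$g(e_j)=\frac{\tau(\alpha-\sqrt{n-1})}{n}\ge-1,\qquad g(-e_j)=-1+\frac{\gamma}{n}\ge-1 .$$
By (i), $g$ is superadditive. Hence $g(y+h)\ge g(y)+\sum_jg(h_je_j)\ge g(y)-\|h\|_1$.

(iii) We have $x(\theta)s(\theta)>0$ on $[0,\theta']$, so no coordinate of $z(\theta)$ changes sign. Now use (2.2). □

## 3 A higher order large update path following algorithm

### 3.1 Algorithmic framework

All steps of both algorithms have the same form. Take $z\in\mathcal N$, an order $m\ge1$ and a *target* $y(\theta)=xs+\sum_{i=1}^m\theta^ia^i$. Define $w^i=(u^i,v^i)\in V$ successively by
$$su^i+xv^i=a^i-\sum_{j+l=i}u^jv^l,\qquad i=1,\dots,m, \tag{3.1}$$
where the superscripts $j,l$ range over $1,\dots,m$. These systems are uniquely solvable by Lemma 3.1 below. The *arc* $z(\theta)=z+\sum_{i=1}^m\theta^iw^i$, $0\le\theta\le1$, then satisfies
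$$x(\theta)s(\theta)=y(\theta)+h(\theta),\qquad h(\theta)=\sum_{j+l>m}\theta^{j+l}u^jv^l. \tag{3.2}$$

If an arc meets $\mathcal F^*$, we stop with an exact solution. Otherwise the set of parameters with $z(\theta)\in\mathcal N$ is compact, so all line searches below attain their minima.

With $\mu=\mu(z)$, the first method of [3] uses the target
$$y(\theta)=xs+\theta r,\qquad r=(\tau\mu e-xs)^-+\sqrt n\,(\tau\mu e-xs)^+. \tag{3.3}$$

> **Algorithm 1.** Input: $z^0\in\mathcal N$, $m\ge1$, $\epsilon>0$. While $\mu_k:=\mu(z^k)>\epsilon$:
>
> 1. Form the arc of order $m$ at $z^k$ with target (3.3).
> 2. Let $z^{k+1}$ minimize $\mu$ on the longest initial piece of the arc that lies in $\mathcal N$.

### 3.2 Polynomial complexity

The complexity analysis of both algorithms rests on the next two lemmas. For $z=(x,s)>0$ and $w=(u,v)$, put
$$\|w\|_z^2=\sum_{j=1}^n\Big(\frac{s_j}{x_j}u_j^2+\frac{x_j}{s_j}v_j^2\Big).$$

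**Lemma 3.1** *Let $z>0$, let $w=(u,v)\in\mathbb R^{2n}$ satisfy (2.1), and put $a=su+xv$. Then $\|w\|_z\le\sqrt K\,\|a/\sqrt{xs}\|$. In particular, $w\mapsto su+xv$ maps $V$ bijectively onto $\mathbb R^n$.*

*Proof* Since $4u_jv_j\le a_j^2/(x_js_j)$, inequality (2.1) gives $u^Tv\ge-\kappa\|a/\sqrt{xs}\|^2$. Therefore
$$\|w\|_z^2=\|a/\sqrt{xs}\|^2-2u^Tv\le K\|a/\sqrt{xs}\|^2.$$
So the map is injective on $V$, and $\dim V=n$. □

**Lemma 3.2** *Let $z\in\mathcal N$ and $\mu=\mu(z)$, and suppose that $\theta_0>0$ satisfies*
$$\sum_{i=1}^m\theta_0^i\,\|a^i/\sqrt{xs}\|\le\frac{\sqrt{\gamma\mu}}{2K}.$$
*Then*
$$\|h(\theta)\|_1\le\frac{\gamma\mu}{2K}\Big(\frac{\theta}{\theta_0}\Big)^{m+1}\qquad(0\le\theta\le\theta_0).$$

*Proof* Put $b_i=\theta_0^i\|w^i\|_z\sqrt{K/(\gamma\mu)}$ and $B_k=b_1+\dots+b_k$, with $B_0=0$. By the Cauchy–Schwarz inequality,
$$\theta_0^{j+l}\|u^jv^l+u^lv^j\|_1\le\theta_0^{j+l}\|w^j\|_z\|w^l\|_z=\frac{\gamma\mu}{K}\,b_jb_l. \tag{3.4}$$
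In (3.1) and (3.2) we may, by symmetry, replace $u^jv^l$ with $\frac12(u^jv^l+u^lv^j)$. Applying Lemma 3.1 to (3.1), and using (2.3), (3.4) and $\|\cdot\|\le\|\cdot\|_1$, we get
$$b_i\le\frac{K}{\sqrt{\gamma\mu}}\,\theta_0^i\,\|a^i/\sqrt{xs}\|+\frac12\sum_{j+l=i}b_jb_l .$$
Summing over $i\le k$ gives $B_k\le\frac12+\frac12B_{k-1}^2$, so $B_m\le1$ by induction. Finally, (3.2) and (3.4) give $\|h(\theta)\|_1\le\frac{\gamma\mu}{2K}(\theta/\theta_0)^{m+1}B_m^2$. □

### 3.3 Fixing the step size

Define
$$c_m=\frac{\gamma}{2\beta}\Big(\frac{\alpha\tau}{6\beta}\Big)^{1/m},\qquad \theta_*=\frac{c_m}{K\sqrt n}. \tag{3.5}$$
Since $\beta\ge\alpha\tau$ and $\beta\ge\sqrt\gamma$, we have $c_m\le\gamma/(2\beta)\le\frac14$.

**Lemma 3.3** *Let $z\in\mathcal N$ and $\mu=\mu(z)$. For $0\le\theta\le\theta_*$, the arc of order $m$ with target (3.3) satisfies*
$$z(\theta)\in\mathcal N,\qquad \mu(z(\theta))\le\Big(1-\frac{7\theta}{16}\Big)\mu,\qquad \delta(z(\theta))\le\Big(1-\frac{\theta\sqrt n}{8}\Big)\alpha .$$

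*Proof* Let $d=(\tau\mu e-xs)^+$. Then $\|d\|\le\alpha\tau\mu$, so $0\le\sqrt n\langle d\rangle\le\alpha\tau\mu$. As $r=\tau\mu e-xs+(\sqrt n-1)d$, it follows that
$$-\mu\le\langle r\rangle\le(\tau+\alpha\tau-1)\mu\le-\mu/2. \tag{3.6}$$
For each $j$, either $|r_j|\le x_js_j$ or $r_j=\sqrt n\,d_j$. By (2.3),
$$\|r/\sqrt{xs}\|^2\le n\mu+\frac{n\|d\|^2}{\gamma\mu}\le\frac{n\mu\beta^2}{\gamma}.$$
Thus Lemma 3.2 applies with $\theta_0=\gamma/(2\beta K\sqrt n)$. For $\theta\le\theta_*$ it gives
$$\|h(\theta)\|_1\le\beta\mu\,\theta\sqrt n\,(\theta_*/\theta_0)^m=\tfrac16\,\theta\sqrt n\,\alpha\tau\mu. \tag{3.7}$$
By (3.6) and (3.7), $\mu(z(\theta))\le(1-\frac\theta2+\frac\theta{24})\mu\le(1-\frac{7\theta}{16})\mu$.

Next we show that
$$g(xs+\theta r)\ge\tfrac7{24}\,\theta\sqrt n\,\alpha\tau\mu. \tag{3.8}$$
The vector $\tilde y=xs+r/\sqrt n$ satisfies $\tilde y\ge\tau\mu e$ by (3.3), and $(1-1/\sqrt n)\mu\le\langle\tilde y\rangle\le\mu$ by (3.6). Hence $g(\tilde y)=\alpha\tau\langle\tilde y\rangle$, which is at least $\frac7{24}\alpha\tau\mu$ if $n\ge2$. Since
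$$xs+\theta r=(1-\theta\sqrt n)\,xs+\theta\sqrt n\,\tilde y$$
and $g(xs)\ge0$, concavity gives (3.8). If $n=1$, then directly $g(xs+\theta r)\ge\alpha\tau(1-\theta)\mu\ge\alpha\tau\theta\mu$.

By (3.7), (3.8) and Lemma 2.1(ii), $g(x(\theta)s(\theta))\ge\frac18\theta\sqrt n\,\alpha\tau\mu$. Lemma 2.1(iii) now gives $z(\theta)\in\mathcal N$. The bound on $\delta$ follows from (2.2) and $\mu(z(\theta))\le\mu$. □

**Theorem 3.4** *Let $M$ be a $P_*(\kappa)$-matrix and $z^0\in\mathcal N$. Then Algorithm 1 is well defined, its iterates lie in $\mathcal N$, and*
$$\mu_{k+1}\le\Big(1-\frac{7c_m}{16(1+2\kappa)\sqrt n}\Big)\mu_k .$$
*For fixed $\alpha,\tau,m$, it therefore stops after $O((1+\kappa)\sqrt nL)$ iterations, where $L=\log(\mu_0/\epsilon)$.*

*Proof* By Lemma 3.3, the step $\theta_*$ is admissible in the line search and achieves this reduction. □

Theorem 3.8 of [3] is the same inequality with $11.2$ in place of $6$ in (3.5), so it follows.

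## 4 A higher order corrector–predictor algorithm

### 4.1 Algorithmic framework

The second method of [3] has a switch $\sigma\in\{0,1\}$. The value $\sigma=1$ is always allowed, while $\sigma=0$ is reserved for nondegenerate problems. We write $p=1+\sigma$.

#### 4.1.1 The corrector step

At $z\in\mathcal N$, form the arc of order $m_c$ with target (3.3). Let $\bar z$ minimize $\delta(z(\theta))$ subject to
$$0\le\theta\le1,\qquad z(\theta)\in\mathcal N,\qquad \mu(z(\theta))\le\big(1-\tfrac{7}{16}\theta\big)\mu(z).$$
By Lemma 3.3 with $m=m_c$, the step $\theta_*$ is admissible, so $\delta(\bar z)\le(1-c_{m_c}/(8K))\alpha$. Writing $\bar\mu=\mu(\bar z)$ and using (2.2), we obtain
$$\bar\mu\le\mu(z),\qquad g(\bar x\bar s)\ge\rho\bar\mu,\qquad\text{where }\ \rho=\frac{\alpha\tau c_{m_c}}{8K}. \tag{4.1}$$

#### 4.1.2 The predictor step

At $\bar z$, form the arc $\bar z(\xi)=\bar z+\sum_{i=1}^{m_p}\xi^i\bar w^i$ from (3.1) with
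$$a^1=-p\,\bar x\bar s,\qquad a^2=\sigma\,\bar x\bar s,\qquad a^i=0\quad(i\ge3).$$
The next iterate minimizes $\mu$ over the points of this arc that lie in $\mathcal N$. If $m_p\ge p$, then (3.2) reads
$$\bar x(\xi)\bar s(\xi)=(1-\xi)^p\,\bar x\bar s+\bar h(\xi). \tag{4.2}$$
The remaining case $m_p=\sigma=1$, in which $a^2$ is not used, is handled separately in the proofs.

> **Algorithm 2.** Input: $z^0\in\mathcal N$, $m_c,m_p\ge1$, $\sigma$, $\epsilon>0$. While $\mu_k:=\mu(z^k)>\epsilon$:
>
> 1. Take a corrector step from $z^k$ to $\bar z^k$, and put $\bar\mu_k=\mu(\bar z^k)$.
> 2. Take a predictor step from $\bar z^k$ to $z^{k+1}$.

### 4.2 Polynomial complexity

We drop the index $k$ from barred quantities. One lemma serves for both the global and the local analysis.

**Lemma 4.1** *Let $m_p\ge p$ and $0<\xi'<1$. Suppose that $\|\bar h(\xi)\|_1\le H<(1-\xi')^p\rho\bar\mu$ for all $\xi\in[0,\xi']$. Then*
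$$\mu_{k+1}\le(1-\xi')^p\bar\mu+H/n .$$

*Proof* By (4.1), (4.2) and Lemma 2.1(i)–(ii), we have $g(\bar x(\xi)\bar s(\xi))\ge(1-\xi)^p\rho\bar\mu-H>0$ on $[0,\xi']$. By Lemma 2.1(iii), the step $\xi'$ is admissible. Now average the coordinates of (4.2). □

**Theorem 4.2** *Let $M$ be a $P_*(\kappa)$-matrix and $z^0\in\mathcal N$. Then Algorithm 2 is well defined, its iterates lie in $\mathcal N$, $\bar\mu_k\le\mu_k$, and*
$$\mu_{k+1}\le\Big(1-\frac{\sqrt\gamma\;\omega^{1/(m_p+1)}}{8(1+2\kappa)\sqrt n}\Big)\bar\mu_k,\qquad\text{where }\ \omega=\frac{\alpha\,c_{m_c}}{8(1-\alpha)} .$$
*For fixed $\alpha,\tau,m_c,m_p$, it therefore stops after $O((1+\kappa)\sqrt nL)$ iterations, where $L=\log(\mu_0/\epsilon)$.*

*Proof* Only the displayed inequality remains to be shown. Let $m=m_p\ge p$. Note that $\omega=K\rho/\gamma\le\alpha\tau/(16\beta)\le\frac1{16}$. Put
$$\xi_0=\frac{\sqrt\gamma}{5K\sqrt n}\le\frac1{10},\qquad \xi'=\omega^{1/(m+1)}\xi_0 .$$
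Lemma 3.2 applies at $\bar z$ with $\theta_0=\xi_0$, because
$$(p\xi_0+\sigma\xi_0^2)\sqrt{n\bar\mu}\le\tfrac52\,\xi_0\sqrt{n\bar\mu}=\frac{\sqrt{\gamma\bar\mu}}{2K}.$$
On $[0,\xi']$ it gives $\|\bar h(\xi)\|_1\le H:=\gamma\omega\bar\mu/(2K)=\rho\bar\mu/2$. Moreover, $(1-\xi')^p>\frac12$ and
$$\frac Hn=\frac52\sqrt{\frac\gamma n}\;\omega^{m/(m+1)}\,\xi'\bar\mu\le\frac5{16}\,\xi'\bar\mu .$$
Lemma 4.1 yields $\mu_{k+1}\le(1-\frac{11}{16}\xi')\bar\mu\le(1-\frac58\xi')\bar\mu$, which is the assertion.

If $m_p=\sigma=1$, the direction $\bar w^1$ is twice the direction for $\sigma=0$. The search segment then contains the one for $\sigma=0$. The argument above did not use nondegeneracy, so the same bound holds. □

The constant $\bar\chi$ in [3, Theorem 4.5] is a minimum of three terms, the last of which is at most $\frac{\sqrt\gamma}{8}(\omega/2.8)^{1/(m_p+1)}$. Hence that theorem follows as well.

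### 4.3 Superlinear convergence

Now run Algorithm 2 with $\epsilon=0$, and suppose that it never stops at an exact solution. Then $\mu_k\to0$ by Theorem 4.2. The constants in $O(\cdot)$ and in the two-sided bound $\Theta(\cdot)$ may depend on $M$, $q$, $z^0$ and the parameters, but not on the current point.

Let $\mathcal L=\{z\in\mathcal F:\mu(z)\le\mu_0\}$. Number the coordinates of $z=(x,s)$ from $1$ to $2n$, and let $j'=j\pm n$ be the index complementary to $j$.

**Lemma 4.3** *The set $\mathcal F^*$ is nonempty. There are integers $\nu_1,\dots,\nu_{2n}\ge0$ with $\nu_j+\nu_{j'}=p$ such that*
$$z_j=\Theta\big(\mu(z)^{\nu_j/p}\big)\qquad(z\in\mathcal N\cap\mathcal L),$$
*and every coordinate with $\nu_j>0$ vanishes on $\mathcal F^*$.*

*Proof* For $z,\tilde z\in\mathcal F$ we have $z-\tilde z\in V$ and $(x-\tilde x)(s-\tilde s)\le xs+\tilde x\tilde s$. So (2.1) gives
$$x^T\tilde s+s^T\tilde x\le(1+4\kappa)\,n\,\big(\mu(z)+\mu(\tilde z)\big). \tag{4.3}$$
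Taking $\tilde z=z^0>0$ shows that $\mathcal L$ is bounded. The iterates thus have a limit point, and it lies in $\mathcal F^*$.

Suppose that $\tilde z_j>0$ for some solution $\tilde z$. Then (4.3) gives $z_{j'}=O(\mu(z))$ on $\mathcal F$. In particular, coordinate $j'$ vanishes on $\mathcal F^*$. In this case put $\nu_j=0$ and $\nu_{j'}=p$.

In any remaining pair, both coordinates vanish on $\mathcal F^*$. The problem is then degenerate, so $p=2$, and we put $\nu_j=\nu_{j'}=1$. To bound these coordinates, intersect $\mathcal F$ with a cube containing $\mathcal L$. Write $z\in\mathcal L$ as a convex combination $\sum_\zeta\lambda_\zeta\zeta$ of the finitely many vertices of this polytope. From $z\ge\lambda_\zeta\zeta\ge0$ we get $\mu(z)\ge\lambda_\zeta^2\mu(\zeta)$. Thus each vertex outside $\mathcal F^*$ has weight $O(\sqrt{\mu(z)})$. Only such vertices contribute to $z_j$ and $z_{j'}$, so both are $O(\sqrt{\mu(z)})$.

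This proves all the upper bounds. The lower bounds follow from them, because $z_jz_{j'}\ge\gamma\mu(z)$ on $\mathcal N$. □

**Lemma 4.4** *The predictor directions satisfy $\bar w^i=O(\bar\mu^{\,i/p})$ for $i=1,\dots,m_p$.*

*Proof* Put $\bar t=\bar\mu^{1/p}$ and $\eta=\bar x\bar s/\bar\mu$. By Lemma 3.1 and the inverse function theorem, there is a smooth curve $Z(t)=(X(t),S(t))$ in $\bar z+V$, defined near $\bar t$, with
$$Z(\bar t)=\bar z,\qquad X(t)S(t)=t^p\eta .$$
Substituting $t=(1-\xi)\bar t$ and comparing Taylor coefficients in $\xi$ gives exactly the predictor systems. Hence $\bar w^i=(-\bar t)^iZ^{(i)}(\bar t)/i!$, and we must show that $Z^{(i)}(\bar t)=O(1)$. Write
$$Z(t)=T(t)\hat z(t),\qquad T(t)=\operatorname{diag}(t^{\nu_1},\dots,t^{\nu_{2n}}).$$
Since $T$ is a polynomial and $\bar t=O(1)$, it suffices to show that $\hat z^{(i)}(\bar t)=O(1)$ for $0\le i\le m_p$. By Lemma 4.3, every coordinate of $\hat z(\bar t)$ is $\Theta(1)$.

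List the coordinates in order of nonincreasing $\nu_j$, and take a basis of $V$ in reduced row echelon form. Let $P$ send a vector $w$ to the element of $V$ that agrees with $w$ in the pivot coordinates. Then $P$ is a fixed projection onto $V$. Each basis vector vanishes before its pivot, so $P_{jl}\ne0$ implies $\nu_j\le\nu_l$. Consequently
$$\hat P(t)=T(t)^{-1}PT(t)=\big(P_{jl}\,t^{\nu_l-\nu_j}\big)_{j,l}$$
is a fixed *polynomial* matrix.

Fix $z^*\in\mathcal F^*$. We have $Z(t)-z^*\in V$, and $T(t)z^*=z^*$ by Lemma 4.3. Together with $\nu_j+\nu_{j'}=p$, this gives the identities
$$\hat z(t)-z^*=\hat P(t)\big(\hat z(t)-z^*\big),\qquad \hat x(t)\hat s(t)=\eta. \tag{4.4}$$

Let $i\ge1$, and assume that the derivatives of $\hat z$ of order less than $i$ are $O(1)$ at $\bar t$. Differentiate (4.4) $i$ times at $\bar t$. With $w=(u,v)=\hat P(\bar t)\hat z^{(i)}$, Leibniz's rule gives
$$\hat z^{(i)}=w+O(1),\qquad \hat s\,\hat x^{(i)}+\hat x\,\hat s^{(i)}=O(1).$$
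Hence $\hat su+\hat xv=O(1)$. Now $T(\bar t)w\in V$, and $T(\bar t)$ multiplies every product $u_jv_j$ by the same positive number $\bar t^{\,p}$. So $w$ satisfies (2.1). Lemma 3.1, applied at the point $\hat z(\bar t)=\Theta(1)$, gives $w=O(1)$. Thus $\hat z^{(i)}(\bar t)=O(1)$, which completes the induction. □

**Theorem 4.5** *Let $M$ be a $P_*(\kappa)$-matrix and $z^0\in\mathcal N$. Suppose that $\sigma=1$, or that $\sigma=0$ and the problem is nondegenerate. Then Algorithm 2 with $\epsilon=0$ either stops at a solution, or $\mu_k\to0$ and*
$$\mu_{k+1}=O\big(\mu_k^{(m_p+1)/(1+\sigma)}\big).$$
*In particular, the convergence is superlinear whenever $m_p>\sigma$.*

*Proof* If $m_p=\sigma=1$, the exponent is $1$ and Theorem 4.2 suffices. Let $m_p\ge p$. By (3.2), Lemma 4.4 and $\bar\mu\le\mu_0$, there is a constant $C>0$ such that
$$\|\bar h(\xi)\|_1\le H:=C\bar\mu^{(m_p+1)/p}\qquad(0\le\xi\le1).$$
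If $2H<\rho\bar\mu$, choose $\xi'\in(0,1)$ with $(1-\xi')^p\rho\bar\mu=2H$. Then Lemma 4.1 gives $\mu_{k+1}\le(2/\rho+1)H$. Otherwise $\mu_{k+1}\le\bar\mu\le2H/\rho$. In both cases $\mu_{k+1}=O(H)$, and $\bar\mu\le\mu_k$. □

This is Theorem 4.8 of [3].

## 5 Conclusions

We have proved the three main theorems of Kheirfam and Chitsaz [3] for all $0<\alpha<1$, $0<\tau\le\frac14$ and all positive orders. The contraction constants are slightly better, and the restriction $n\ge3$ made in their proofs is not needed.

The $P_*(\kappa)$ property enters only through Lemma 3.1 and inequality (4.3). Lemma 3.1 does the main work in both halves of the analysis. Applied at the iterate, it gives the complexity bound. Applied at the rescaled iterate $\hat z$, it gives the Q-order. As in [3], the constant in the Q-order estimate depends on the problem data, and we have not tried to make it explicit.
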